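# THE UNSTEADY LEAD OF THE LEAST SURPRISING SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum surprisal rate sampling draws N sequences from a language model and keeps the one with the least surprisal per token. Applying this rule to prefixes can save tokens, provided that the sample in front stays in front. We ask how often the lead changes, ignoring margins of at most ε. For stationary models the expected number of changes is bounded independently of sequence length, vocabulary and mixing time, and its worst case depends on the prompt. With a shared prompt it is $\Theta(N/\varepsilon^2)$. With no prompt it is $N/\varepsilon$, up to a factor $O(\log(1/\varepsilon))$. With an independent prompt for each sample it is $O(\varepsilon^{-1}\log(1/\varepsilon))$ *however many samples compete*, and this is tight for $N\ge1/\varepsilon$. It follows that the number of length scales at which early selection must fail is linear in N for a shared prompt, but at most logarithmic in N for independent prompts.

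## 1 INTRODUCTION

A base language model's own probabilities can be used to improve its reasoning. Karan & Du (2026) showed this with Markov chain Monte Carlo. Anonymous (2027) then obtained similar accuracy by drawing N samples and returning the one of minimum surprisal rate. That work proves a no-free-lunch theorem for unstructured distributions, and looks for structure in the surprisal rates of prefixes. Its Figure 2 plots these rates as N competing curves. In one panel the race is effectively decided after 50 tokens, while in the other the winner moves ahead only after about 500.

Without assumptions, such a race need never settle. Suppose the first token selects one of two types, and the types take turns being deterministic and uniform on the intervals $(4^j,4^{j+1}]$. If both types are drawn, the lead changes in every interval.

This example needs a clock. A *stationary* model has none, although it may have unbounded memory and structure on any number of time scales. Each of its curves converges, by the Shannon–McMillan–Breiman theorem, but convergence can be arbitrarily slow. So we cannot bound when the race is decided. We can still ask:

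*How many times can the least surprising of N samples be replaced?*

We make the following contributions.

- We show that for N continuations of one prompt, the worst-case expected number of lead changes of margin ε is $\Theta(N/\varepsilon^2)$.
- We prove that with independent prompts it is $O(\varepsilon^{-1}\log(1/\varepsilon))$ for every N, and that the logarithm is necessary. This is our main inequality.
- We show that with no prompt it lies between $\Omega(N/\varepsilon)$ and $O(N\varepsilon^{-1}\log(1/\varepsilon))$. The lower bound comes from samples that repeat themselves. For a fixed context window the growth in N is at most logarithmic.
- We deduce that, for a shared prompt, choosing the least surprising prefix at a quarter of the final length is worst-case optimal up to a constant. With independent prompts a randomized rule has an exponentially better dependence on N.

## 2 RELATED WORK

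Anonymous (2027) studies selection by prefix surprisal rate empirically. Sun et al. (2024) accelerate best-of-N by discarding prefixes that a reward model scores poorly. Both rely on agreement between early and late rankings. We determine how much agreement follows from stationarity alone.

The fluctuations of a single curve are a classical subject. Bishop (1966) proved an upcrossing inequality for ergodic averages. Building on Bourgain (1989), Jones et al. (1998) proved that such averages make $O(\varepsilon^{-2})$ jumps of size ε in expectation. Hochman (2009) proved a universal upcrossing inequality for the unprompted surprisal rate. For independent prompts, applying the jump inequality to each sample gives $O(N/\varepsilon^2)$ lead changes, and applying Bishop's inequality to each pair gives $O(N^2/\varepsilon)$. These are the best earlier bounds that we know of. Our bound removes N.

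The closest work involving many competitors is on selective prediction (Drucker, 2013; Qiao & Valiant, 2021). There a learner chooses a window of a bounded sequence, and predicts its average or its best expert. We borrow from Qiao & Valiant the idea of telescoping the loss of the best expert across dyadic scales. Their guarantee concerns one window, placed by the learner. Ours concerns all prefixes at once, for scores that are unbounded and need not be additive.

We also use a dyadic stopping-time construction in the style of Carleson (1962). Algorithm 1 is the randomized marking rule of Fiat et al. (1991), applied to samples.

## 3 BACKGROUND AND PRELIMINARIES

Let $\mathcal X$ be a set of $d\ge2$ tokens. A *model* $p$ is the law of a stationary process $(X_t)_{t\in\mathbb Z}$ with values in $\mathcal X$. The *prompt* is $X_{\le0}$ and the *response* is $X_1,X_2,\dots$. Surprisal and entropy are measured in base $d$, so a uniform token has entropy 1. Elsewhere $\log$ has base 2. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

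### 3.1 SURPRISAL AND PROMPTS

We consider three ways to draw samples $X^1,\dots,X^N$.

- **Shared prompt.** Draw one prompt from $p$, and then N conditionally independent responses.
- **Private prompts.** Draw N independent prompts, and one response to each.
- **Empty prompt.** Draw N independent responses from the marginal law of $X_{\ge1}$.

In the first two cases put $S_i(t)=-\log_d p(X^i_1,\dots,X^i_t\mid X^i_{\le0})$. In the third put $S_i(t)=-\log_d p(X^i_1,\dots,X^i_t)$. The surprisal rate of a prefix is $\mathrm{SR}_i(t)=S_i(t)/t$. There are only $d^t$ strings of length $t$, so in every case
$$\Pr[S_i(t)>t+\lambda]\le d^{-\lambda}. \tag{1}$$

### 3.2 LEAD CHANGES

**Definition 3.1 (Lead Changes).** Sample $i$ is an *ε-leader* at time $t$ if $\mathrm{SR}_i(t)\le\min_j\mathrm{SR}_j(t)+\varepsilon$. The number of *lead changes* $K$ is the minimum of $|\{t:\ell_{t+1}\ne\ell_t\}|$ over sequences $(\ell_t)_{t\ge1}$ in which every $\ell_t$ is an ε-leader at time $t$.

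By compactness, $K$ is the supremum of the corresponding counts over finite horizons. The definition allows hindsight. Section 6 removes it at the cost of a factor $O(\log N)$.

We use the following known inequality.

**Fact 3.1 (Jones et al., 1998).** *Let $(f_t)$ be a real stationary sequence and $A_t=(f_1+\dots+f_t)/t$. Let $J_\eta$ be the largest $k$ for which there are times $s_1<t_1\le s_2<\dots\le s_k<t_k$ with $|A_{t_j}-A_{s_j}|>\eta$ for all $j$. Then $\mathbb EJ_\eta=O(\mathbb Ef_1^2/\eta^2)$.*

We also use the Shannon–McMillan theorem: for an ergodic model of entropy rate $h$, the empty-prompt surprisal rate converges to $h$ in $L^1$.

## 4 COUNTING LEAD CHANGES

**Theorem 4.1 (Worst-Case Lead Changes).** *Let $d\ge2$, $N\ge2$ and $0<\varepsilon\le1/256$. The supremum of $\mathbb EK$ over all models satisfies the following bounds.*

| Prompt | Lower bound | Upper bound |
|---|---|---|
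| Shared | $\Omega(N/\varepsilon^2)$ | $O(N/\varepsilon^2)$ |
| Empty | $\Omega(N/\varepsilon)$ | $O(N\varepsilon^{-1}\log(1/\varepsilon))$ |
| Private | $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ if $N\ge1/\varepsilon$ | $O(\varepsilon^{-1}\log(1/\varepsilon))$ |

We prove the upper bounds here and the lower bounds in Section 5. The first upper bound is a direct consequence of Fact 3.1.

**Proposition 4.1.** *With a shared prompt, $\mathbb EK=O(N/\varepsilon^2)$.*

*Proof.* Follow an exact leader until it ceases to be an ε-leader, and then switch to the current exact leader. Between consecutive selections, either the old leader's rate rose by more than $\varepsilon/2$, or the new leader's rate fell by more than $\varepsilon/2$. So $K$ is at most the sum of $J_{\varepsilon/2}$ over the N samples. Each $\mathrm{SR}_i$ is the running average of the stationary sequence $-\log_dp(X^i_t\mid X^i_{<t})$, whose second moment is $O(1)$ by (1). Apply Fact 3.1. □

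### 4.1 MEASURING IRREGULARITY

For the rest of this section the prompts are private or empty. For an interval $I$ of integers, let $S_i(I)$ be the surprisal of $X^i_I$. In the private case we condition on all tokens of $X^i$ before $I$. In the empty case we condition on nothing, and regard the samples as independent two-sided sequences. Put
$$S_i(\emptyset)=0,\qquad M(I)=\min_iS_i(I).$$
These quantities are jointly stationary, nonnegative, and increasing under inclusion. Also $S_i(t)=S_i((0,t])$.

Let $L$ be the least power of two with $L\ge64/\varepsilon$. Split an interval $W$ of length $Lc$ into consecutive *cells* $C_1,\dots,C_L$ of length $c$, and write $C_{k:l}=C_k\cup\dots\cup C_l$. Define
$$e_l=\max_i\max_{k\le l}\big|S_i(C_{k:l})-S_i(C_{k:l-1})-S_i(C_l)\big|,\qquad D=\sum_le_l .$$
Thus $D$ measures how far surprisal is from being additive, and $D=0$ for private prompts. For every interval $I$ that is a union of cells, telescoping gives
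$$\Big|S_i(I)-\sum_{C_l\subseteq I}S_i(C_l)\Big|\le D. \tag{2}$$
Let $\rho_i=\sum_l\big(S_i(C_l)-M(C_l)\big)$, a sum of nonnegative terms. The *irregularity* of $W$ is
$$G(W)=\min_i\rho_i+D+\sum_l\big(M(C_l)-2c\big)^+ .$$

The next two lemmas are deterministic.

**Lemma 4.1 (A Good Sample Is Good Throughout).** *Suppose $S_\ell(H)\le M(H)+|H|/L$ for both halves $H$ of $W$. Then every interval $I\subseteq W$ satisfies*
$$S_\ell(I)\le M(I)+5c+6G(W).$$

*Proof.* Apply (2) on both halves, to $\ell$ and to a minimizer of $\rho_i$. This gives $\rho_\ell\le\min_i\rho_i+c+4D$. Let $I^-$ be the union of the cells inside $I$, and $I^+$ the union of the cells meeting $I$. By monotonicity and (2),
$$S_\ell(I)\le\sum_{C_l\subseteq I^+}M(C_l)+\rho_\ell+D,\qquad M(I)\ge\sum_{C_l\subseteq I^-}M(C_l)-D.$$
The two sums differ in at most two cells, which contribute at most $4c+\sum_l(M(C_l)-2c)^+$. Subtracting gives the claim. □

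**Lemma 4.2 (Changes Within One Scale).** *Let $W=(0,w]$ with $w=Lc$. There is a sequence of ε-leaders on $(w/2,w]$ with at most $\min\{G(W),M(W)\}/c$ changes.*

*Proof.* Work backwards from $t_0=w$. Let $i_j$ be an exact leader at $t_j$. Let $t_{j+1}$ be the last time in $(w/2,t_j)$ at which $i_j$ is not an ε-leader. Suppose this process stops after $k$ changes, and put $t_{k+1}=0$.

For $j<k$, the surprisal of $i_j$ at $t_{j+1}$ exceeds that of $i_{j+1}$ by more than $\varepsilon w/2\ge32c$. Therefore
$$M(W)\ge32ck+\sum_{j=0}^k\big[S_{i_j}(t_j)-S_{i_j}(t_{j+1})\big].$$
The brackets are nonnegative, so $k\le M(W)/c$.

Each bracket is also at least the sum of $M(C_l)-e_l$ over the cells inside $(t_{j+1},t_j]$. At most $k$ cells lie inside none of these intervals. Hence
$$M(W)\ge32ck+\sum_lM(C_l)-D-2ck-\sum_l(M(C_l)-2c)^+ .$$
By (2), $M(W)\le\sum_lM(C_l)+\min_i\rho_i+D$. Together these give $30ck\le2G(W)$. □

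We next show that irregularity is summable over scales. Let $g(w)=\mathbb EG((0,w])/w$. For a power of two $m$, put
$$\Gamma_m=\sum_{w\in\{mL,\,2mL,\,4mL,\dots\}}g(w).$$
Let $h(n)$ be the entropy of $(X_1,\dots,X_n)$ divided by $n$. It decreases to the entropy rate $h(\infty)$. Put $\Delta_m=h(m)-h(\infty)\le1$.

**Lemma 4.3 (Total Irregularity).** *With private prompts, $\Gamma_m=O(\log L)$. With an empty prompt,*
$$\Gamma_m=O\big((1+N\Delta_m+N/m)\log L\big).$$

*Proof.* Let $\mu(n)=\mathbb EM((0,n])/n$, which lies in $[0,1]$. By (2), $\min_i\rho_i\le M(W)-\sum_lM(C_l)+D$. By (1) and $M\le S_1$, we have $\mathbb E(M(C_l)-2c)^+\le2^{1-c}$. So, with $c=w/L$,
$$g(w)\le\mu(w)-\mu(w/L)+2\,\mathbb ED/w+2^{1-c}.$$
In any partial sum over $w$, the differences of $\mu$ telescope to at most $\log L$, and the last terms sum to at most 2. This proves the private case.

For the empty case, fix a sample and a cell $C_l$, and put
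$$\iota_k=\log_d\frac{p(X_{C_l}\mid X_{C_{k:l-1}})}{p(X_{C_l})},\qquad V=\max_{k\le l}\max\{-\iota_k,\ \iota_k-\iota_1\}.$$
Both $d^{-\iota_k}$ and $d^{\iota_k-\iota_1}$ are likelihood ratios with the true conditional law in the denominator, so each has mean at most 1. Thus $\mathbb Ed^V\le2L$, and Jensen's inequality gives $\mathbb EV\le\log(2L)$. Since $V\ge\max\{0,-\iota_1\}$, we have $|\iota_k|\le\iota_1+2V$ for all $k$.

The sum of $\mathbb E\iota_1$ over the cells is $w\,(h(w/L)-h(w))$. Bounding the maximum over samples by a sum gives
$$\mathbb ED/w\le N\big(h(w/L)-h(w)+2L\log(2L)/w\big).$$
Over $w=mL,2mL,\dots$ this sums to at most $N\big(\Delta_m\log L+4\log(2L)/m\big)$. □

### 4.2 KEEPING ONE LEADER ACROSS MANY SCALES

Lemma 4.2 may choose a new sample at every doubling of the length. It remains to show that most of these handovers can be avoided.

**Proposition 4.2.** *With private or empty prompts, $\mathbb EK=O\big(L(1+\log m+\Gamma_m)\big)$ for every power of two $m$.*

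*Proof.* Fix a horizon $T\ge mL$ that is a power of two. Partition $\mathbb Z$ into intervals of length $T$, with a uniformly random offset independent of the samples. Bisect these intervals repeatedly down to length $mL$. Below, $w$ ranges over the resulting lengths.

*Labels.* Label each interval of length $T$ by its least surprising sample, breaking ties by index. A child $Q$ inherits its parent's label $\ell$ if $S_\ell(Q)\le M(Q)+|Q|/L$. Otherwise $Q$ is *relabelled* by its own least surprising sample. Thus every label $\ell(Q)$ satisfies
$$S_{\ell(Q)}(Q)\le M(Q)+|Q|/L. \tag{3}$$

Let $Q_w$ be the interval of length $w$ containing position 1, and let $Q_w^+$ be its right neighbour. Define
$$\lambda(w)=\frac{\mathbb ES_{\ell(Q_w)}(Q_w)}{w},\quad s(w)=\Pr[Q_w\text{ is relabelled}],\quad b(w)=\Pr[\ell(Q_w)\ne\ell(Q_w^+)],$$
with $s(T)=0$. By stationarity and the uniform offset, each of these equals the corresponding average over the $T/w$ intervals of length $w$ in one period of the unshifted grid.

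*Relabelling is rare.* By (2), a sample's surprisals on the two children of $Q$ sum to at most its surprisal on $Q$ plus $3G(Q)$. Relabelling a child of length $w$ saves more than $w/L$. Hence, for $w<T$,
$$\lambda(w)\le\lambda(2w)+3g(2w)-s(w)/L.$$
Since $\lambda\ge0$ and $\lambda(T)\le1$, summing gives
$$\sum_ws(w)\le L(1+3\Gamma_m). \tag{4}$$

*Neighbours rarely disagree.* If two neighbours have different labels, then either one of them was relabelled, or their parents are neighbours with different labels. There are half as many boundaries between parents as between children. So $b(w)\le2s(w)+b(2w)/2$ for $w<T$. With $b(T)\le1$ this gives
$$\sum_wb(w)\le2+4\sum_ws(w). \tag{5}$$

*Most scales are calm.* Call $w$ *calm* if $\ell(Q_w)=\ell(Q_w^+)$ and $G(Q_w\cup Q_w^+)\le2w/L$. By Markov's inequality, $w$ fails to be calm with probability at most $b(w)+Lg(2w)$.

Suppose $w$ is calm. Since $(0,w]\subseteq Q_w\cup Q_w^+$, Lemma 4.1 and (3) show that $\ell(Q_w)$ is within $22w/L<\varepsilon w/2$ of the minimum surprisal on every prefix of length at most $w$. It is therefore an ε-leader throughout $(w/2,w]$.

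*The selection.* On $(w/2,w]$ follow $\ell(Q_w)$ if $w$ is calm, and use Lemma 4.2 otherwise. A change between two consecutive calm scales requires a relabelling. So the expected number of changes on $(mL/2,T]$ is at most
$$\sum_w\Big[s(w)+2\big(b(w)+Lg(2w)\big)+Lg(w)\Big]=O\big(L(1+\Gamma_m)\big),$$
by (4) and (5).

The first $L/2$ times cost at most $L/2$ changes. Each of the $\log m$ remaining scales costs at most $L+1$ in expectation, by the bound $M(W)/c$ in Lemma 4.2. None of these bounds depends on $T$. □

Taking $m=1$ in Lemma 4.3 and Proposition 4.2 completes the upper bounds of Theorem 4.1. Taking $m$ larger shows that, without a prompt, linear growth in N requires long memory.

**Corollary 4.1 (Bounded Memory).** *Suppose $n\Delta_n\le A$ for all $n$. Then with an empty prompt,*
$$\mathbb EK=O\big(\varepsilon^{-1}\log(N(1+A)/\varepsilon)\big).$$
*In particular this holds for every Markov model of order $A$.*

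*Proof.* Choose a power of two $m$ between $N(1+A)$ and $2N(1+A)$, so that $N\Delta_m+N/m\le1$. For a Markov model of order $A$, the chain rule gives $nh(n)\le A+nh(\infty)$. □

## 5 NO FREE LUNCH FOR FOLLOWING THE LEADER

We now construct the models for the three lower bounds. If no sample is an ε-leader at both of two times, then a change is forced between them. Throughout, $d$, $N$ and $\varepsilon$ are fixed while the auxiliary lengths tend to infinity. We write $o_P(1)$ for a term that tends to zero in probability.

The first lemma lets us prescribe surprisal rates using a Markov chain.

**Lemma 5.1 (Prescribing Rates).** *Let $(Z_s)$ be a stationary finite Markov chain, and let $y$ map its states into $(0,1)$. There are models $p_B$ whose samples can be coupled with copies $Z^1,\dots,Z^N$ of the chain so that, for each fixed $t$, as $B\to\infty$,*
$$\Big|\mathrm{SR}_i(Bt)-\frac1t\sum_{s=1}^ty(Z^i_s)\Big|\le\frac1t+o_P(1).$$
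*With private prompts the copies are independent. With a shared prompt they agree up to time 0 and then evolve independently.*

*Proof.* Replace each $Z_s$ by a block of $B$ tokens. The block starts with a header of fixed length $a$, consisting of a fixed token followed by a code for $Z_s$. Its remaining tokens are independent draws from a full-support distribution of entropy $y(Z_s)$. Shift the sequence uniformly so that position 0 lies in block 0. The result is stationary.

Almost surely, the residues modulo $B$ along which the prompt is constant all lie in the header, and they include its first position. For $B>2a$ the prompt therefore determines the block boundaries. Except with probability at most $a/B$, it contains the whole header of block 0. It then determines $Z_0$, and the response continues the chain from that state.

In this case the headers contribute a bounded amount to $S_i(Bt)$ as $B\to\infty$. By the law of large numbers, $S_i(Bt)/B$ equals $\sum_{s=1}^{t-1}y(Z_s^i)$, plus a convex combination of $y(Z_0^i)$ and $y(Z_t^i)$, plus $o_P(1)$. □

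### 5.1 A SHARED PROMPT

A shared prompt gives all samples the same slowly varying baseline. A small and rare advantage then decides the race at each scale. Each scale adds only $O(\varepsilon^2/N)$ to the variance of the rate, which leaves room for $\Omega(N/\varepsilon^2)$ scales.

**Proposition 5.1.** *Some model has $\mathbb EK=\Omega(N/\varepsilon^2)$ with a shared prompt.*

*Proof.* Put $\kappa=8\varepsilon$ and $J=\lfloor N/(128\kappa^2)\rfloor$. Choose powers of two $t_1<\dots<t_J$, with $t_1$ and all ratios $t_{j+1}/t_j$ tending to infinity.

Let $Z=(\xi^1,\dots,\xi^J)$ have independent stationary coordinates. At each step, with probability $1/t_j$, the bit $\xi^j$ is redrawn from Bernoulli$(1/N)$. Set
$$y(Z)=\mathrm{clip}\Big(\tfrac12-\kappa\sum_j(\xi^j-\tfrac1N)\Big),$$
where clip is the projection onto $[1/8,7/8]$. Any partial sum of the terms $\kappa(\xi_0^j-1/N)$ has mean zero and variance at most $1/128$. So it has absolute value at most $1/8$ with probability at least $1/2$.

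Let $\sigma_j$ be the sum of these terms over the coordinates above $j$. It is common to all samples. Let $F_j$ have the law of the sum over the coordinates below $j$, and put
$$\bar y_j(\sigma,x)=\mathbb E\,\mathrm{clip}\big(\tfrac12-\sigma-\kappa(x-\tfrac1N)-F_j\big).$$
In each sample,
$$\frac1{t_j}\sum_{s=1}^{t_j}y(Z_s)=\frac1{t_j}\sum_{s=1}^{t_j}\bar y_j(\sigma_j,\xi^j_s)+o_P(1). \tag{6}$$
To see this, note first that with probability tending to one, no coordinate above $j$ is redrawn by time $t_j$. For $j>1$, now condition on all coordinates from $j$ upwards. The lower coordinates remain stationary. Two $[0,1]$-valued functions of them at times $u$ apart have covariance at most $Je^{-u/t_{j-1}}$, since this bounds the probability that some lower coordinate has not been redrawn. The conditional variance of the average is therefore $O(Jt_{j-1}/t_j)$, which proves (6).

If $|\sigma|\le1/8+\kappa$ and $|F_j|\le1/8$, no clipping occurs for either value of $x$. As clip is monotone,
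$$\bar y_j(\sigma,0)-\bar y_j(\sigma,1)\ge\kappa/2\qquad\text{for }|\sigma|\le1/8+\kappa. \tag{7}$$

Let $E_{i,j}$ be the event that both of the following hold:

- In sample $i$, the bit $\xi^j$ is 0 on $[0,t_j/3]$ and 1 on $(t_j/2,t_j]$.
- In every other sample, it is 0 on $[0,t_j]$.

For sample $i$ it suffices to start at 0 and have exactly one redraw, in $(t_j/3,t_j/2]$, with outcome 1. So for large $t_j$,
$$\Pr[E_{i,j}]\ge\Big(1-\frac1N\Big)e^{-(N-1)/N}\frac{e^{-1}}{6N}-o(1)\ge\frac1{100N}.$$
On $E_{i,j}\cap\{|\sigma_j|\le1/8+\kappa\}$, equations (6) and (7) give sample $i$ an advantage of at least $\kappa/4-o_P(1)=2\varepsilon-o_P(1)$ over every other sample. Apply Lemma 5.1, choosing $B$ last. Outside an event of vanishing probability, $i$ is then the only ε-leader at time $Bt_j$.

The events $E_{i,j}$, $E_{i',j+1}$ and $\{|\sigma_{j+1}|\le1/8\}$ involve disjoint sets of coordinates, so they are independent. The last one implies $|\sigma_j|\le1/8+\kappa$. Summing over the disjoint cases $i\ne i'$, a change is forced between $Bt_j$ and $Bt_{j+1}$ with probability at least $10^{-4}/4-o(1)$. Sum over $j<J$. □

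### 5.2 AN EMPTY PROMPT

Without a prompt, a sample can gain by repeating itself. Such a gain is invisible on shorter windows, so it can be arranged afresh at every scale.

**Proposition 5.2.** *Some ergodic model has $\mathbb EK=\Omega(N/\varepsilon)$ with an empty prompt.*

*Proof.* Put $\kappa=4\varepsilon$ and $J=\lfloor N/(4\kappa)\rfloor$. Let $\nu_0$ be the uniform i.i.d. model. Given an ergodic model $\nu_{j-1}$ of entropy rate $h_{j-1}$, choose a large even $t=t_j$ and put $q=\lceil\kappa t\rceil$. Define a random block of length $t$ as follows.

- With probability $1-1/N$ it is *plain*: a string of length $t$ drawn from $\nu_{j-1}$.
- With probability $1/N$ it is a *loop* $uuv$, where $uv$ is a string of length $t-q$ drawn from $\nu_{j-1}$ and $|u|=q$.

Let $\nu_j$ concatenate independent blocks, with a uniform offset. This model is stationary and ergodic. As $t\to\infty$ its entropy rate tends to $h_{j-1}(1-\kappa/N)$. Since $J\kappa/N\le1/4$, we can keep $h_j\ge1/2$ for all $j\le J$.

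A window of fixed length avoids the block boundaries, and the junctions between two copies of $u$, with probability tending to one. Given any offset and block types for which it avoids them, its law is exactly that of $\nu_{j-1}$. So, as $t\to\infty$, its law converges to that under $\nu_{j-1}$, and it becomes independent of the offset and types.

The window $(0,t]$ contains exactly one block start. Let $\omega$ record its position and the types of the blocks on either side, and let $x$ be the content of the window. We have
$$\nu_j(x)\ge\frac{\Pr[x\mid\omega]}{tN^2},\qquad\mathbb E\,\frac{\nu_j(x)}{\Pr[x\mid\omega]}\le1.$$
Thus conditioning on $\omega$ changes the surprisal rate by $o_P(1)$. By the Shannon–McMillan theorem, the rate at time $t$ is $h_{j-1}+o_P(1)$ if both blocks are plain. It is $(1-\kappa)h_{j-1}+o_P(1)$ if the first block is plain and the second is a loop starting in $(0,t/2]$.

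Let $E_i$ be the event that sample $i$ is in the second situation and all others are in the first. Then
$$\Pr[E_i]=\frac1{2N}\Big(1-\frac1N\Big)^{2N-1}\ge\frac1{32N}.$$
Let $A_{i,j}$ be the event that $i$ is the only ε-leader at $t_j$. Since $\kappa h_{j-1}\ge2\varepsilon$, we have $\Pr[E_i\setminus A_{i,j}]\to0$.

We now choose the $t_j$ in increasing order so that, under $\nu_j$,
$$\Pr[A_{i,j}]>\frac1{40N}\ \text{ for all }i,\qquad\Pr\Big[\bigcup_{i\ne i'}A_{i,l-1}\cap A_{i',l}\Big]>2^{-12}\ \text{ for }2\le l\le j.$$
The first condition holds for large $t_j$. The conditions with $l<j$ persist from $\nu_{j-1}$, because they concern finitely many strings and are defined by strict inequalities. For $l=j$, the asymptotic independence of the first $t_{j-1}$ tokens from the events $E_{i'}$ gives probability at least
$$N(N-1)\cdot\frac1{40N}\cdot\frac1{32N}-o(1)>2^{-12}.$$
Hence $\mathbb EK\ge2^{-12}(J-1)$ under $\nu_J$. □

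### 5.3 PRIVATE PROMPTS

The logarithm is forced by a single periodic dip in surprisal. It stays visible over about $\log(1/\varepsilon)$ scales, and causes about $1/\varepsilon$ changes in each.

**Proposition 5.3.** *If $N\ge1/\varepsilon$, some model has $\mathbb EK=\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ with private prompts.*

*Proof.* Let $\|u\|$ be the distance from $u$ to the nearest integer, and put $\varphi(u)=\frac14(\frac14-\|u\|)^+$. For $P$ divisible by 4, let $Z$ be the rotation $z\mapsto z+1$ on $\mathbb Z/P\mathbb Z$, with a uniform start. Set
$$y(z)=\tfrac12-P\big(\varphi(z/P)-\varphi((z-1)/P)\big)\in\{\tfrac14,\tfrac12,\tfrac34\}.$$
Apply Lemma 5.1, taking $P$ large and then $B$ large. At any finite set of real times $\tau\ge1$, the values $S_i(B\lfloor P\tau\rfloor)/(BP)$ converge jointly in law to
$$\tau/2-\big[\varphi(\theta_i+\tau)-\varphi(\theta_i)\big],$$
where the $\theta_i$ are independent and uniform on $[0,1)$. Call the bracket the *gain* of sample $i$. It suffices to force changes in this limit with strict margins.

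Fix an integer $1\le n\le1/(224\varepsilon)$ and put $\delta=8\varepsilon n\le1/28$. Place checkpoints $7\delta$ apart in $[n+3/8,n+5/8]$, so that there are at least $1/(56\delta)$ consecutive pairs. Call a checkpoint $\tau$ *occupied* if $\|\theta_i+\tau\|\le\delta$ for some $i$. This fails with probability $(1-2\delta)^N\le e^{-16}$.

An occupying sample has $\|\theta_i\|\ge3/8-\delta>1/4$, so its gain is at least $1/16-\delta/4$. A sample with $\|\theta_j+\tau\|\ge3\delta$ has gain at most $1/16-3\delta/4$. The difference is at least $\delta/2$, while the tolerance is $\varepsilon\tau\le\delta/4$. So every ε-leader at an occupied checkpoint has $\|\theta_j+\tau\|<3\delta$.

No sample satisfies this at two checkpoints $7\delta$ apart. Each consecutive pair therefore forces a change with probability greater than $1/2$, and
$$\mathbb EK\ge\sum_{n\le1/(224\varepsilon)}\frac1{896\,\varepsilon n}=\Omega\big(\varepsilon^{-1}\log(1/\varepsilon)\big).\qquad\square$$

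This completes the proof of Theorem 4.1.

## 6 SELECTING FROM PREFIXES

We return to the proposal of choosing a sample early and generating only that sample to the end. A *selection rule* sees the prompts and the first $t$ tokens of all N responses, and names one sample. It may be randomized and may know the model. For an integer $r\ge1$, define its expected number of failed scales by
$$\mathrm{Fail}_r=\sum_{j\ge0}\Pr\big[\text{the sample named at time }2^j\text{ is not an }\varepsilon\text{-leader at time }2^{j+r}\big].$$

**Algorithm 1** Selection by Marking

**Require:** N samples, tolerance ε
1. Draw a uniformly random ordering of the samples, and set $A\leftarrow\{1,\dots,N\}$.
2. **for** $t=1,2,\dots$ **do**
3. &emsp; Remove from $A$ every sample that is not an ε-leader at time $t$.
4. &emsp; If $A$ is empty, begin a new phase by setting $A$ to the ε-leaders at time $t$.
5. &emsp; Name the first member of $A$ in the ordering.
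6. **end for**

**Theorem 6.1 (Early Selection).** *Let $N\ge2$ and $0<\varepsilon\le1/256$.*

1. *With private prompts, Algorithm 1 has $\mathrm{Fail}_r=O\big(r\,\varepsilon^{-1}\log(1/\varepsilon)\log N\big)$ on every model.*
2. *With a shared prompt, naming the least surprising prefix has $\mathrm{Fail}_r=O(rN/\varepsilon^2)$ on every model.*
3. *With a shared prompt, there is a model on which every rule has $\mathrm{Fail}_r=\Omega(N/\varepsilon^2)$ for all $r\ge2$.*

*Proof.* (1) No sample is an ε-leader throughout a completed phase and also at the next time. Each completed phase thus forces its own change, so there are at most $K+1$ phases.

Condition on the samples. When $A$ shrinks from size $a$ to size $a'\ge1$, the named sample changes with probability $1-a'/a\le\ln(a/a')$. So the expected number of changes is at most $(\mathbb EK+1)(1+\ln N)$. A failure at scale $j$ requires a change between times $2^j$ and $2^{j+r}$, and each change is counted by at most $r$ scales. Apply Theorem 4.1.

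(2) A failure at scale $j$ means that some sample's rate moves by more than $\varepsilon/2$ between $2^j$ and $2^{j+r}$. For each residue of $j$ modulo $r$, these intervals do not overlap. Apply Fact 3.1 to each sample and each residue.

(3) Use the model of Proposition 5.1, with $B$ a power of two. At time $Bt_j/2^r$, the rule has seen only blocks with index at most $t_j/3$. Condition on these blocks and on the rule's randomness. By the Markov property and symmetry, the disjoint events $E_{1,j},\dots,E_{N,j}$ still have equal probabilities.

Hence, with probability at least $\frac12\cdot\frac1{100}\cdot(1-\frac1N)-o(1)$, we have $|\sigma_j|\le1/8$ and $E_{i,j}$ occurs for a sample $i$ that the rule did not name. Outside an event of vanishing probability, that sample is the only ε-leader at $Bt_j$. Sum over $j\le J$. □

For example, take $r=\lceil\log N\rceil$ with private prompts. Selecting at time $T/2^r$ and completing one response uses at most $2T$ response tokens, compared with $NT$ for full best-of-N. By part (1), this matches the minimum surprisal rate to within ε, with probability at least 0.99, at all but $O(\varepsilon^{-1}\log(1/\varepsilon)\log^2N)$ dyadic lengths $T$.

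## 7 DISCUSSION

Stationarity alone limits how often the least surprising sample can be replaced. An individual surprisal curve has the same law under shared and private prompts. Yet the worst-case number of lead changes is linear in N in the first setting and bounded in the second. The stability of the ranking therefore depends on how the samples are coupled, and cannot be read off from any inequality for a single curve.

The shared-prompt bound is tight up to constants, as is the private-prompt bound for $N\ge1/\varepsilon$. For the empty prompt a factor $\log(1/\varepsilon)$ remains, and we do not know whether it is needed.

Our setting is idealized. Prompts are infinite and drawn from the model, responses do not terminate, and the same model generates and scores. Private prompts also compare responses to different contexts, so some of their stability can come from lasting differences between those contexts. We bound the number of bad lengths without locating them, and they may include the lengths used in practice. Finally, our results concern agreement with the full minimum surprisal rule. Whether that rule selects a correct answer is a separate, empirical question.
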